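\documentclass[aps,prx,reprint,floatfix]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\pro}[1]{|#1\rangle\langle#1|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\SvN}{S_{\mathrm{vN}}}
\newcommand{\cg}{\rho_{\mathrm{cg}}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Stability of the Lower Bound on Observational Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a finite-dimensional system and a generalized measurement with finitely many outcomes, observational entropy is at least the von Neumann entropy. Equality holds exactly when the measurement refines the eigenspaces of the state. We determine how badly this structure can fail when the two entropies differ by $\Delta$. The failure is quantified by a refinement defect $\RR$, which compares the measurement with the best projective one. We prove $\Delta\geq\frac{16}{9}(1-e^{-\RR})^3$, where both the exponent and the constant are optimal among dimension-independent bounds. In dimension at most $d\geq2$, and for gaps at most $\Delta\leq1$, the largest possible defect is of order $\min\{\Delta^{1/3},\sqrt{d\Delta}\}$. We then allow any full-rank prior, which need not commute with the state. A state, a prior and an instrument that attain equality exactly can be found within a squared distance of the same order, when instruments are compared on average over the state and the prior. This order is again optimal.
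\end{abstract}

\maketitle

\section{Introduction}

The entropy assigned to a physical system depends on what can be resolved. \emph{Observational entropy} makes this dependence explicit by attaching an entropy to a state together with a measurement. It originates with von Neumann~\cite{vN}, and has been developed into a tool for the thermodynamics of isolated and open quantum systems~\cite{SDA,SW}.

\v{S}afr\'anek and Thingna~\cite{ST} extended it to generalized measurements. Their Theorem~1 places it between the von Neumann entropy and the logarithm of the dimension, and identifies the cases of equality. The distance to the upper bound is simply a classical relative entropy. The lower bound carries more structure: it is reached precisely when the outcomes can be grouped so that the measurement becomes the projective measurement onto the eigenspaces of the state.

Later work has followed two lines. Buscemi, Schindler and \v{S}afr\'anek~\cite{BSS} added a remainder to the lower bound, which shows that a small entropy gap allows the state to be recovered from the outcome statistics. Other authors studied the exact equality cases~\cite{NKWB,RMWS}, and Nagasawa, Wakakuwa, Kato and Buscemi~\cite{NWKB} classified them for an arbitrary full-rank prior, in the setting of Ref.~\cite{Bai}. The first line is quantitative but concerns recovery. The second describes the measurement but needs the gap to vanish.

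Here we ask whether the equality condition itself is stable. Does a small gap force the state and the measurement to be near a pair that attains equality? Neither can be kept fixed. A qubit measured in its eigenbasis with rare read-out errors in both directions has a small gap, yet that measurement attains equality only on the maximally mixed state. A slightly polarized qubit measured in the conjugate basis also has a small gap, yet the measurement is far from every one that is optimal for that state. Nor does good recovery settle the question in general: for quantum Markov chains, it is known to differ from closeness to the equality cases~\cite{ILW}.

The closest stability results that we know depend on the dimension or on spectral gaps. Salzmann, Bergh and Datta~\cite{SBD} turn an $\varepsilon$-approximate fixed point of a unital channel into an exact one, moving the state and the channel by $O(d^{5/3}\varepsilon^{1/6})$ in trace and diamond distance. Wang, Wang, Hou and Chen~\cite{WWHC} show that measurements which nearly attain the accessible information of two full-rank states nearly refine a projective measurement, with a bound that deteriorates as eigenvalues merge. For observational entropy we remove both dependences and find the optimal rate.

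\subsection{Contributions and assumptions}

Section~\ref{sec:main} introduces the refinement defect and gives the main result, a cubic remainder for the lower bound (Theorem~\ref{thm:cubic}). It also gives a quadratic remainder that involves the number of distinct eigenvalues (Theorem~\ref{thm:quadratic}). Section~\ref{sec:prior} treats full-rank priors and produces a nearby instrument that attains equality exactly (Theorem~\ref{thm:prior}). Section~\ref{sec:example} uses a model of read-out errors to show that the constant in Theorem~\ref{thm:cubic} and the orders in all three theorems are optimal (Theorem~\ref{thm:sharp}). Section~\ref{sec:inference} constructs the nearby equality case from the observer's data, and Sec.~\ref{sec:conclusion} concludes. Proofs are in the appendices.

Throughout, the Hilbert space has finite dimension $d$, and there are finitely many outcomes and Kraus operators. We write $D$ for the classical or quantum relative entropy, and $\|X\|=\sqrt{\tr[X^\dag X]}$.

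\section{Nearly optimal coarse-grainings: Bounds on the entropy gap}\label{sec:main}

\subsection{Observational entropy and its lower bound: Review}

A coarse-graining $\C$ is an instrument with Kraus operators $K_{im}$ acting on the system, where $i$ labels the outcome. Its POVM elements $\Pi_i=\sum_mK_{im}^\dag K_{im}$ sum to the identity $I$. Outcomes with $\Pi_i=0$ are ignored. A sequence of coarse-grainings is covered by letting $i$ stand for the whole record of outcomes. With $p_i=\tr[\Pi_i\rho]$ and $V_i=\tr[\Pi_i]$, the observational entropy and the \emph{entropy gap} are
\begin{equation}
S_\C=-\sum_ip_i\ln\frac{p_i}{V_i},\qquad \Delta=S_\C-\SvN,
\end{equation}
where $\SvN=-\tr[\rho\ln\rho]$.

Let $\C_\rho$ be the measurement onto the eigenspaces of $\rho$. One writes $\C\hookleftarrow\C_\rho$ if the $\Pi_i$ can be sorted into groups that sum to the eigenprojectors. Equivalently, each $\Pi_i$ is supported in a single eigenspace. Theorem~1 of Ref.~\cite{ST} gives
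\begin{equation}\label{eq:ST}
\Delta\geq0,\qquad \Delta=0\iff\C\hookleftarrow\C_\rho .
\end{equation}
Theorem~2 of Ref.~\cite{BSS} sharpens the inequality to
\begin{equation}\label{eq:BSS}
\Delta\geq D(\rho\|\cg),\qquad \cg=\sum_i\frac{p_i}{V_i}\Pi_i .
\end{equation}

\subsection{The refinement defect}

The equality condition has two parts. There is a projective measurement on whose subspaces the state is uniform, and the outcome of $\C$ tells which subspace is occupied. We quantify the failure of each part.

\begin{definition}[Leakage]
Let $\PP=\{P_y\}$ be a complete set of nonzero orthogonal projectors, and let $f$ assign a label $y$ to each outcome of $\C$. The leakage is
\begin{equation}
\ell(\PP,f)=\frac12\sum_i\sum_{y\neq f(i)}\Big(\tr[\Pi_iP_y\rho P_y]+\frac{p_i}{V_i}\tr[\Pi_iP_y]\Big).
\end{equation}
\end{definition}

This is the probability of $y\neq f(i)$, averaged over two experiments. In one, $\PP$ and then $\C$ are measured on $\rho$. In the other, the state $\Pi_i/V_i$ is prepared with probability $p_i$ and $\PP$ is measured on it.

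\begin{definition}[Refinement defect]
For a weight $\lambda>0$,
\begin{equation}\label{eq:defect}
\RR_\lambda=\min_{\PP,f}\big\{S_\PP-\SvN+\lambda\,\ell(\PP,f)\big\}.
\end{equation}
The minimum runs over all projective coarse-grainings, whether or not they commute with $\rho$. We write $\RR=\RR_1$.
\end{definition}

The minimum exists by compactness, and the choice $\PP=\C_\rho$ shows that $\RR_\lambda\leq\lambda$. Moreover,
\begin{equation}\label{eq:faithful}
\RR_\lambda=0\iff\C\hookleftarrow\C_\rho .
\end{equation}
Indeed, suppose that both terms in Eq.~\eqref{eq:defect} vanish. Then each $P_y$ projects into an eigenspace of $\rho$, and each $\Pi_i$ with $p_i>0$ is supported in the range of $P_{f(i)}$. The remaining $\Pi_i$ are supported in the kernel of $\rho$. For the converse, take $\PP=\C_\rho$.

\subsection{Main results: Stability of the equality condition}

\begin{theorem}\label{thm:cubic}
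For every state, every coarse-graining and every $\lambda>0$,
\begin{equation}\label{eq:cubic}
S_\C\geq\SvN+\frac{16}{9\lambda^2}\big(1-e^{-\RR_\lambda}\big)^3 .
\end{equation}
For each $\lambda$, the inequality becomes false if the constant $16/9$ is increased. It is also false, with any positive constant, if the exponent $3$ is decreased.
\end{theorem}

By Eq.~\eqref{eq:faithful}, this contains the inequality in Eq.~\eqref{eq:ST} and the necessity of its equality condition. For a small gap it gives $\RR\leq(1+o(1))(9\Delta/16)^{1/3}$, whatever the dimension, the spectrum and the number of outcomes. A nearly optimal measurement therefore becomes nearly projective once its outcomes are grouped, and the state is nearly uniform on the resulting subspaces.

When the spectrum has few levels, the exponent improves.

\begin{theorem}\label{thm:quadratic}
If $\rho$ has $n$ distinct eigenvalues, then for every coarse-graining
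\begin{equation}
S_\C\geq\SvN+\frac{\RR^2}{5n}.
\end{equation}
\end{theorem}

Since $\RR\leq1$ and $n\leq d$, the two theorems bound $\RR$ by a universal constant times $\min\{\Delta^{1/3},\sqrt{d\Delta}\}$. The two regimes meet at $\Delta=d^{-3}$.

\section{Extension to general priors}\label{sec:prior}

For a full-rank prior state $\gamma$, put $q_i=\tr[\Pi_i\gamma]$. The gap is replaced by the observational deficit~\cite{Bai,NWKB},
\begin{equation}
\delta=D(\rho\|\gamma)-D(p\|q),
\end{equation}
which equals $\Delta$ when $\gamma=I/d$. We call $(\rho,\gamma,\C)$ an \emph{exact triple} if $\gamma$ has full rank and $\delta=0$. By Theorem~4.2 of Ref.~\cite{NWKB}, a triple is exact precisely when the $\Pi_i$ can be grouped into projectors $Q_y$ that commute with $\gamma$, with $\rho$ a nonnegative combination of the operators $Q_y\gamma$. We now measure the distance to this set directly.

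\begin{definition}[Distance to exactness]
Let $\XX$ be the infimum of
\begin{equation}\label{eq:distance}
\begin{split}
&\|\sqrt\rho-\sqrt{\rho'}\|^2+\|\sqrt\gamma-\sqrt{\gamma'}\|^2\\
&\quad+\sum_{i,m}\|(K_{im}-K'_{im})\sqrt{\rho+\gamma}\|^2
\end{split}
\end{equation}
over exact triples $(\rho',\gamma',\C')$ on the same Hilbert space whose Kraus operators $K'_{im}$, some possibly zero, carry the same labels.
\end{definition}

\begin{theorem}\label{thm:prior}
There is a universal constant $C_0$ such that, for every state, every full-rank prior and every coarse-graining,
\begin{equation}\label{eq:prior}
\XX\leq C_0\min\big\{\delta^{1/3},\sqrt{N\delta}\big\},
\end{equation}
where $N$ is the smaller of $d$ and the number of outcomes. The bound is met by an exact triple that depends on $\rho$ only through the probabilities $p_i$. If $\gamma=I/d$, this triple has $\gamma'=I/d$.
\end{theorem}

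No commutation between $\rho$, $\gamma$ and the $\Pi_i$ is assumed, and $C_0$ does not depend on the smallest eigenvalue of $\gamma$. For the uniform prior, the theorem yields a nearby state and a nearby instrument with $\C'\hookleftarrow\C_{\rho'}$.

\section{Application to a measurement with read-out errors}\label{sec:example}

The worst case for all these bounds is classical. Take $d\geq2$ and a state with equally spaced eigenvalues,
\begin{equation}\label{eq:exstate}
\rho=\sum_{x=1}^d\rho_x\pro x,\qquad\rho_x=\frac1d\Big[1+\alpha\Big(x-\frac{d+1}2\Big)\Big],
\end{equation}
where $0<\alpha\leq1/d$. The detector measures $x$, but reports $x-1$ with probability $\beta\in(0,1/2]$. Its Kraus operators are $\sqrt{\Pi_i}$, where
\begin{equation}\label{eq:expovm}
\Pi_i=(1-\beta)\pro i+\beta\pro{i+1},\qquad i=0,\dots,d.
\end{equation}
Terms containing $\ket0$ or $\ket{d+1}$ are omitted. The prior is uniform.

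\begin{theorem}\label{thm:sharp}
The model has the following properties.

(a) Let $\beta=1/2$, $\alpha=d^{-5/4}$ and $d\to\infty$. Then $\Delta\to0$ and, for every fixed $\lambda>0$,
\begin{equation}
\frac{16\,(1-e^{-\RR_\lambda})^3}{9\lambda^2\Delta}\to1,\qquad\frac{D(\rho\|\cg)}{\Delta}\to0 .
\end{equation}

(b) For every integer $d_0\geq2$ and every $0<t\leq1$, there are $d\leq d_0$, $\alpha$ and $\beta$ such that $\Delta\leq t$ and
\begin{equation}
\min\{\RR,\XX\}\geq\frac1{384}\min\big\{t^{1/3},\sqrt{d_0t}\big\}.
\end{equation}
\end{theorem}

The cube root comes from a competition. Wide blocks of levels make the state far from uniform on each block. Narrow blocks create many boundaries, and read-out errors leak across every one.

Part (a) also compares Theorem~\ref{thm:cubic} with the recovery bound~\eqref{eq:BSS}. In this model the new remainder accounts for asymptotically all of the gap, and the recovery remainder for a vanishing fraction of it. For projective measurements, on the other hand, Eq.~\eqref{eq:BSS} is an equality. Neither remainder dominates the other everywhere.

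\section{Inference of a nearby equality case}\label{sec:inference}

Reference~\cite{ST} gives an algorithm that rebuilds the eigenprojectors and the state when the gap is zero, and asks about small gaps. Equation~\eqref{eq:BSS} answers this for the state. The algorithm below, which proves Theorem~\ref{thm:prior}, also returns the projectors and an instrument that refines them.

\subsection{Algorithm}

Collect the Kraus operators in an isometry $W$, and let $F_i$ project onto the record of outcome $i$:
\begin{equation}
W=\sum_{i,m}K_{im}\otimes\ket{im},\qquad F_i=I\otimes\sum_m\pro{im}.
\end{equation}
Then $\Pi_i=W^\dag F_iW$, and each $F_i$ has rank at least $d$. Put
\begin{equation}
\xi=\sqrt\rho,\quad\eta=\sqrt\gamma,\quad s_i=\sqrt{p_i/q_i},\quad T=\sum_is_iF_i .
\end{equation}
If $\Pi_i=0$, then $F_iW=0$, and we let $s_i$ equal any one of the other values.

\begin{enumerate}
\item Diagonalize $A=W^\dag TW=\sum_xa_x\pro x$. Let $b_x$ be a value $s_i$ nearest to $a_x$, and set $B=\sum_xb_x\pro x$.
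\item For a partition of the set of values $\{s_i\}$ into classes $y$, define
\begin{equation*}
Q_y=\sum_{x:\,b_x\in y}\pro x,\qquad G_y=\sum_{i:\,s_i\in y}F_i .
\end{equation*}
Let $c_y$ be the smallest $b_x$ in $y$ (zero if there is none), and set $L=\sum_yc_yQ_y$. Choose a partition that minimizes the cost $Z=\|\eta(B-L)\|^2+Z_1+Z_2$, where
\begin{align*}
Z_1&=\sum_y(1+c_y)^2\|(I-Q_y)\eta Q_y\|^2,\\
Z_2&=\sum_y(1+c_y)^2\|(I-G_y)W\eta Q_y\|^2 .
\end{align*}
\item Set $\gamma'=\sum_yQ_y\gamma Q_y$ and $\rho'=L^2\gamma'/\tr[L^2\gamma']$. If $L=0$, set $\rho'=\gamma'$.
\item Take a polar decomposition $G_yWQ_y=W_yJ_y$, with $J_y=(Q_yW^\dag G_yWQ_y)^{1/2}$, $W_y^\dag W_y=Q_y$ and $G_yW_y=W_y$. Such a $W_y$ exists because $G_y$ has rank at least $d$. Read off the $K'_{im}$ from $W'=\sum_yW_y$.
\end{enumerate}

These steps use only $\gamma$, the $K_{im}$ and the $p_i$. Their accuracy is governed by
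\begin{equation}
\epsilon=\|TW\eta-W\xi\|^2 .
\end{equation}
Both $TW\eta$ and $W\xi$ have unit norm, so $\epsilon\leq4$. The following lemmas are proved in Appendix~\ref{app:algorithm}.

\begin{lemma}\label{lem:strip}
$\epsilon\leq8\delta/\pi$.
\end{lemma}

\begin{lemma}\label{lem:round}
The output is an exact triple, and the expression~\eqref{eq:distance} is at most a universal constant times $\epsilon+Z$.
\end{lemma}

\begin{lemma}\label{lem:cost}
For every $0<w\leq1$, the minimal cost satisfies
\begin{equation}
Z\leq64w^2+\min\Big\{\frac{160\sqrt\epsilon}{w},\frac{416N\epsilon}{w^2}\Big\}.
\end{equation}
\end{lemma}

\subsection{Limitations of the algorithm}

The algorithm takes exact probabilities as input. It runs without knowledge of $\delta$, but its error guarantee is expressed through $\delta$. The instruments are close on average over $\rho$ and $\gamma$, and we claim no bound in the diamond norm. If $\C$ is a sequence of measurements, $\C'$ need not split into a corresponding sequence.

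\section{Discussion and future directions}\label{sec:conclusion}

The equality condition for the lower bound on observational entropy is stable, uniformly in the dimension. Among systems of dimension at most $d_0\geq2$ with gap at most $t\leq1$, the largest refinement defect is of order $\min\{t^{1/3},\sqrt{d_0t}\}$. The largest distance to exactness has the same order, even when all full-rank priors are allowed. A noncommuting prior thus costs at most a constant factor over a classical example.

For the refinement defect we also found the optimal dimension-independent constant. We have not determined the best constants in Theorems~\ref{thm:quadratic} and~\ref{thm:prior}. It would also be useful to know how many samples the algorithm of Sec.~\ref{sec:inference} needs when the probabilities are estimated.

\appendix

\section{Proofs of Theorems}\label{app:theorems}

The upper bounds on $\RR_\lambda$ and $\XX$ come from cutting a spectrum at random places. Part (a) of the next lemma is the standard randomly shifted grid; see, e.g., Ref.~\cite{Arora}. Averaging over spectral cuts goes back at least to Connes~\cite{Connes}, and clustering of eigenvalues is used in Ref.~\cite{SBD}. Part (b) deforms the grid so that the cuts tend to avoid a given finite set.

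\begin{lemma}\label{lem:grid}
Let $w>0$, and let $U\subset\mathbb R$ be a nonempty set of at most $n$ points.

(a) There is a random partition of $\mathbb R$ into intervals of length $w$ that separates $u$ and $v$ with probability $\min\{1,|u-v|/w\}$. The offset of any fixed point from the center of its interval is uniform on $[-w/2,w/2]$.

(b) There is a random partition of $\mathbb R$ into intervals such that points of $U$ in the same interval differ by at most $w$. It separates $u\in U$ and $v\in\mathbb R$ with probability at most $\min\{1,2n(u-v)^2/w^2\}$.
\end{lemma}

\begin{proof}
For (a), cut at the points of $w\mathbb Z$, shifted by a uniform random number in $[0,w)$.

For (b), let $\phi(v)=\int_0^v\mathrm{dist}(s,U)\,ds$, an increasing bijection of $\mathbb R$. Take partition (a) with length $w^2/(4n)$ and pull it back by $\phi$. For $u\in U$ we have $\mathrm{dist}(s,U)\leq|s-u|$, so $|\phi(u)-\phi(v)|\leq(u-v)^2/2$. This gives the probability bound. Now let $u<u'$ lie in $U$, and let $g_j$ be the gaps between consecutive points of $U$ from $u$ to $u'$. There are fewer than $n$ of them, so
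\begin{equation}
\phi(u')-\phi(u)=\frac14\sum_jg_j^2\geq\frac{(u'-u)^2}{4n}.
\end{equation}
If $u$ and $u'$ share an interval, then $u'-u\leq w$ follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cubic}}

\begin{proof}
Write $\rho=\sum_x\rho_x\pro x$ and $r_i=p_i/V_i$. Define the probability distributions
\begin{equation}
\mu_{xi}=\rho_x\bra x\Pi_i\ket x,\qquad\nu_{xi}=r_i\bra x\Pi_i\ket x .
\end{equation}
The marginals of $\mu$ are $\rho_x$ and $p_i$. Hence
\begin{equation}
\Delta=\sum_{x,i}\mu_{xi}\ln\frac{\rho_x}{r_i}=D(\mu\|\nu),
\end{equation}
which is the retrodictive form of the gap studied in Ref.~\cite{Bai}.

Put $\bar\mu=(\mu+\nu)/2$, and keep only the pairs with $\bar\mu_{xi}>0$. For these $r_i>0$. Set
\begin{align}
\Lambda_{xi}&=|\ln\rho_x-\ln r_i|\in[0,\infty],\\
\theta_{xi}&=\frac{|\mu_{xi}-\nu_{xi}|}{\mu_{xi}+\nu_{xi}}=\tanh\frac{\Lambda_{xi}}2 .
\end{align}
Pinsker's inequality and the Hellinger bound on relative entropy give
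\begin{align}
\sum\bar\mu\,\theta&=\frac12\sum|\mu-\nu|\leq\sqrt{\Delta/2},\label{eq:first}\\
\sum\bar\mu\,\theta^2&\leq\sum(\sqrt\mu-\sqrt\nu)^2\leq\Delta .\label{eq:second}
\end{align}

A partition of $\mathbb R$ into intervals defines a pair $(\PP,f)$ as follows. Eigenvectors are grouped by the interval containing $u_x=\ln\rho_x$. The kernel of $\rho$, if nonzero, is one further block. The map $f$ sends $i$ to the block of the interval containing $\ln r_i$, and is arbitrary when there is no such block. For this pair, $\ell$ is the $\bar\mu$-probability that $x$ lies outside block $f(i)$. Therefore
\begin{equation}\label{eq:leakcut}
\ell\leq\sum_{x,i}\bar\mu_{xi}\,\mathbf 1[u_x\text{ and }\ln r_i\text{ are separated}],
\end{equation}
where $u_x=-\infty$ always counts as separated.

Use Lemma~\ref{lem:grid}(a) with $w=2a$. Since $\tanh$ is concave and increasing on $[0,\infty)$,
\begin{equation}\label{eq:chord}
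\min\Big\{1,\frac{\Lambda}{2a}\Big\}\leq\frac{\tanh(\Lambda/2)}{\tanh a}.
\end{equation}
Equations~\eqref{eq:first} and~\eqref{eq:leakcut}, with $\coth a\leq1/a+a/3$, give
\begin{equation}\label{eq:meanleak}
\E\,\ell\leq\sqrt{\Delta/2}\,\Big(\frac1a+\frac a3\Big).
\end{equation}

Let $v_x$ be the center of the interval containing $u_x$. Let $\sigma$ be the state with eigenvalues proportional to $e^{v_x}$ on the support of $\rho$, and zero on its kernel. It is uniform on each block, so Gibbs' inequality for the block probabilities gives $S_\PP\leq-\tr[\rho\ln\sigma]$. Thus
\begin{equation}
S_\PP-\SvN\leq\sum_x\rho_x(u_x-v_x)+\ln\sum_x\rho_xe^{v_x-u_x},
\end{equation}
with sums over $\rho_x>0$. Each $u_x-v_x$ is uniform on $[-a,a]$. By Jensen's inequality,
\begin{equation}\label{eq:meanflat}
\E[S_\PP-\SvN]\leq\ln\frac{\sinh a}{a}\leq\frac{a^2}6 .
\end{equation}

A minimum is at most an average, so for every $a>0$,
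\begin{equation}
\RR_\lambda\leq\frac{a^2}6+\lambda\sqrt{\Delta/2}\,\Big(\frac1a+\frac a3\Big).
\end{equation}
If $\Delta=0$, let $a\to0$. Otherwise choose $a^3=3\lambda\sqrt{\Delta/2}$ and put $z=a^2/2$. Then
\begin{equation}
z^3=\frac{9\lambda^2\Delta}{16},\qquad\RR_\lambda\leq z+\frac49z^2 .
\end{equation}
For $z<1$ the last expression is at most $-\ln(1-z)$, so $1-e^{-\RR_\lambda}\leq z$. This also holds trivially for $z\geq1$. Cubing gives Eq.~\eqref{eq:cubic}.

The optimality statements follow from Theorem~\ref{thm:sharp}(a), whose proof uses only the inequality just established.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quadratic}}

\begin{proof}
If $\Delta=0$, then $\RR=0$ by Theorem~\ref{thm:cubic}. This covers $n=1$. If $5n\Delta\geq1$, the claim follows from $\RR\leq1$. Assume therefore that $n\geq2$ and $0<5n\Delta<1$. Put $w^2=4\sqrt{5n\Delta}$, so that $2n/w^2\geq1$.

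Build $(\PP,f)$ as above, now from Lemma~\ref{lem:grid}(b) with $U=\{u_x:\rho_x>0\}$. A pair $(x,i)$ is separated with probability at most
\begin{equation}
\frac{2n}{w^2}\min\{1,\Lambda_{xi}\}^2\leq\frac{10n}{w^2}\,\theta_{xi}^2 .
\end{equation}
Here we used Eq.~\eqref{eq:chord} with $a=1/2$, and $\coth^2(1/2)<5$. By Eqs.~\eqref{eq:second} and~\eqref{eq:leakcut}, $\E\,\ell\leq10n\Delta/w^2$.

For a block with probability $m_y=\tr[P_y\rho]>0$, let $\langle\cdot\rangle_y$ denote the average over that block with weights $\rho_x/m_y$. Since $\langle e^{-u}\rangle_y=\tr[P_y]/m_y$,
\begin{equation}
S_\PP-\SvN=\sum_ym_y\ln\big\langle e^{-(u-\langle u\rangle_y)}\big\rangle_y .
\end{equation}
Hoeffding's lemma~\cite{Hoeffding} states that $\ln\langle e^Y\rangle\leq w^2/8$ for a variable $Y$ of mean zero confined to an interval of length $w$. Hence
\begin{equation*}
\RR\leq\frac{w^2}8+\frac{10n\Delta}{w^2}=\sqrt{5n\Delta}.\qedhere
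\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prior}}

\begin{proof}
Use the triple produced in Sec.~\ref{sec:inference}. It depends on $\rho$ only through the $p_i$, and step 3 leaves the uniform prior unchanged.

Let $M=\min\{\epsilon^{1/3},\sqrt{N\epsilon}\}$. If $0<M\leq1$, apply Lemma~\ref{lem:cost} with $w^2=M$. Its first alternative gives $Z\leq224M$ when $M=\epsilon^{1/3}$, and its second gives $Z\leq480M$ when $M=\sqrt{N\epsilon}$. If $M=0$, letting $w\to0$ gives $Z=0$. In these cases $\epsilon\leq M$, so Lemma~\ref{lem:round} bounds the expression~\eqref{eq:distance} by a universal multiple of $M$. The same is true for $M>1$, because that expression never exceeds $12$. Lemma~\ref{lem:strip} now gives Eq.~\eqref{eq:prior}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Put $\kappa=\alpha d/2\leq1/2$. All eigenvalues lie between $\rho_-=(1-\kappa)/d$ and $\rho_+=(1+\kappa)/d$.

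\emph{The gap.} With $g(u)=u\ln u$,
\begin{equation}
\Delta=\sum_i\Big[\sum_x\bra x\Pi_i\ket xg(\rho_x)-V_i\,g(p_i/V_i)\Big].
\end{equation}
The terms $i=0$ and $i=d$ vanish. Each other term is the Jensen gap of $g$ for a two-point variable of variance $\beta(1-\beta)\alpha^2/d^2$. Since $0<g''\leq1/\rho_-$ on $[\rho_-,\rho_+]$,
\begin{equation}\label{eq:exgap}
0<\Delta\leq\frac{\beta(1-\beta)\alpha^2}{2(1-\kappa)}.
\end{equation}

\emph{The defect.} Let $\PP$ be any projective coarse-graining, with $k\leq d$ blocks, and let $f$ be any labeling. Put $o_{xy}=\bra xP_y\ket x$ and $\sigma_y=\tr[P_y\rho]/\tr[P_y]\in[\rho_-,\rho_+]$. Since $g''\geq1/\rho_+$ on that interval,
\begin{align}
S_\PP-\SvN&=\sum_{x,y}o_{xy}\Big(\rho_x\ln\frac{\rho_x}{\sigma_y}-\rho_x+\sigma_y\Big)\nonumber\\
&\geq\frac1{2\rho_+}\sum_x\min_y(\rho_x-\sigma_y)^2 .
\end{align}
Assign each $x$ to a nearest $\sigma_y$, and let $n_y$ be the sizes of the groups. The squared distances of $n_y$ distinct integers from any real number sum to at least $(n_y^3-n_y)/12$. Also $\sum_yn_y^3\geq d^3/k^2$. Therefore
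\begin{equation}\label{eq:exflat}
S_\PP-\SvN\geq\frac{\alpha^2}{24(1+\kappa)}\Big(\frac{d^2}{k^2}-1\Big).
\end{equation}

Next, $\rho\geq\rho_-I$ and $p_i/V_i\geq\rho_-$ imply
\begin{equation}
\ell\geq\rho_-\sum_{x,y}o_{xy}h_{xy},\qquad h_{xy}=\sum_{i:\,f(i)\neq y}\bra x\Pi_i\ket x .
\end{equation}
Call $x$ a boundary if $f(x-1)\neq f(x)$. In that case $h_{xy}\geq\beta$ for every $y$. If $y$ is not a value of $f$, then $h_{xy}=1\geq2\beta$ for every $x$. So
\begin{equation}
h_{xy}\geq\beta\big(\mathbf 1[x\text{ is a boundary}]+\mathbf 1[y\text{ is unused}]\big).
\end{equation}
If $f$ takes $k_1$ values, there are at least $k_1-1$ boundaries and exactly $k-k_1$ unused labels. Using $\sum_yo_{xy}=1$ and $\sum_xo_{xy}\geq1$, we get $\ell\geq\rho_-\beta(k-1)$. With Eq.~\eqref{eq:exflat},
\begin{equation}\label{eq:exdefect}
\frac{\RR_\lambda}{1-\kappa}\geq\min_{1\leq k\leq d}\Big[\frac{\alpha^2}{24}\Big(\frac{d^2}{k^2}-1\Big)+\frac{\lambda\beta(k-1)}d\Big].
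\end{equation}

\emph{Part (a).} Here $\kappa\to0$, and Eq.~\eqref{eq:exgap} gives $\Delta\leq(1+o(1))\alpha^2/8$. By the inequality of arithmetic and geometric means,
\begin{equation}
\frac{\alpha^2d^2}{24k^2}+\frac{\lambda k}{4d}+\frac{\lambda k}{4d}\geq\Big(\frac{9\lambda^2\alpha^2}{128}\Big)^{1/3}.
\end{equation}
The right side has order $d^{-5/6}$. It dominates the remaining terms $\alpha^2/24$ and $\lambda/(2d)$ in Eq.~\eqref{eq:exdefect}. Together with Eq.~\eqref{eq:cubic}, this gives
\begin{equation}
(1-o(1))\frac{\alpha^2}8\leq\frac{16}{9\lambda^2}(1-e^{-\RR_\lambda})^3\leq\Delta .
\end{equation}
The first limit follows, and $\Delta\sim\alpha^2/8$.

The state $\cg$ is diagonal. It agrees with $\rho$ except at $x=1$ and $x=d$, where it differs by $\pm\alpha/(4d)$. Bounding relative entropy by the $\chi^2$ divergence gives $D(\rho\|\cg)\leq\alpha^2/[8d(1-\kappa)]$, which proves the second limit.

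\emph{Part (b).} First let $d\geq2$ and $0<\tau\leq d^{-3}$. Choose
\begin{equation}
\alpha=(\tau/d^3)^{1/4},\qquad\beta=\alpha^2d^3/2 .
\end{equation}
These values are admissible, $\alpha^2d^2=\sqrt{d\tau}$, and Eq.~\eqref{eq:exgap} gives $\Delta\leq\tau$. The bracket in Eq.~\eqref{eq:exdefect}, with $\lambda=1$, is at least $\alpha^2d^2/32$ for $k=1$ and at least $\beta/d=\alpha^2d^2/2$ for $k\geq2$. Thus $\RR\geq\sqrt{d\tau}/64$.

To bound $\XX$, take any exact triple and use the notation of Sec.~\ref{sec:inference}, with primes for that triple. Lemma~\ref{lem:strip} gives $T'W'\eta'=W'\xi'$. Hence $A'\eta'=\xi'$, and since $\eta'$ is invertible, $T'W'=W'A'$.

If all $s_i'$ are equal, then $\rho'=\gamma'$, and the expression~\eqref{eq:distance} is at least
\begin{equation}
\frac12\|\xi-\eta\|^2\geq\frac{\sum_x(\rho_x-1/d)^2}{8\rho_+}\geq\frac{\alpha^2d^2}{192}.
\end{equation}

Otherwise, let $G$ be the projector onto one eigenspace of $T'$. It is the sum of the $F_i$ over a nonempty proper subset of the outcomes, and $GW'=W'Q$ for a spectral projector $Q$ of $A'$. Put $E=W^\dag GW$. For some $x$, exactly one of the outcomes $x-1$ and $x$ lies in the subset, so $E$ has an eigenvalue $\beta$ or $1-\beta$. Therefore
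\begin{align}
4\|W-W'\|^2&\geq\|GW-WQ\|^2\nonumber\\
&\geq\|(I-WW^\dag)GW\|^2\nonumber\\
&=\tr[E-E^2]\geq\beta/2 .
\end{align}
The expression~\eqref{eq:distance} is then at least $\|W-W'\|^2/d\geq\alpha^2d^2/16$. Altogether, $\min\{\RR,\XX\}\geq\sqrt{d\tau}/192$.

If $t\leq d_0^{-3}$, take $d=d_0$ and $\tau=t$. Otherwise take $d=\max\{2,\lceil t^{-1/3}\rceil\}\leq d_0$ and $\tau=d^{-3}\leq t$. Then $\sqrt{d\tau}=1/d\geq t^{1/3}/2$, which completes the proof.
\end{proof}

\section{Proof of the inference algorithm}\label{app:algorithm}

\subsection{Proof of Lemma~\ref{lem:strip}}

The analytic function on a strip used below comes from recovery theory~\cite{JRSWW}. Equation~\eqref{eq:poisson} is a special case of the identity of Yang~\cite[Theorem~II.1]{Yang}, and we repeat the short derivation of the direction we need. The steps after it use the fact that the channel is a measurement.

\begin{proof}
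Discard the outcomes with $\Pi_i=0$. Both sides are continuous in $\rho$, so we may assume $\rho>0$, and hence $T>0$. The function
\begin{equation}
h(z)=1-\mathrm{Re}\,\tr[\rho^{1-z}\gamma^zW^\dag T^{2z}W]
\end{equation}
is bounded and harmonic on the strip $0\leq\mathrm{Re}\,z\leq1/2$. It satisfies $h(0)=0$, and its derivative at $0$ along the real axis is $\delta$. For real $t$, the operators
\begin{align}
U_t&=W\gamma^{-\im t}\rho^{1/2+\im t}W^\dag,\nonumber\\
X_t&=T^{2\im t}W\xi W^\dag,\\
Y_t&=W\eta W^\dag T^{1+2\im t}\nonumber
\end{align}
have unit norm. Expanding the squares shows that
\begin{equation}
h(\im t)=\tfrac12\|X_t-U_t\|^2,\quad h(\tfrac12+\im t)=\tfrac12\|Y_t-U_t\|^2 .
\end{equation}
For $0<u<1/2$, the Poisson formula for the strip reads
\begin{equation}
\begin{split}
h(u)=\int_{\mathbb R}\Big[&\frac{\sin(2\pi u)\,h(\im t)}{\cosh2\pi t-\cos2\pi u}\\
&+\frac{\sin(2\pi u)\,h(\frac12+\im t)}{\cosh2\pi t+\cos2\pi u}\Big]dt .
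\end{split}
\end{equation}
Divide by $u$ and let $u\to0$. Fatou's lemma gives
\begin{equation}\label{eq:poisson}
\delta\geq\frac\pi2\int_{\mathbb R}\Big[\frac{\|X_t-U_t\|^2}{\sinh^2\pi t}+\frac{\|Y_t-U_t\|^2}{\cosh^2\pi t}\Big]dt .
\end{equation}
By the triangle and Cauchy--Schwarz inequalities, the integrand is at least $\|X_t-Y_t\|^2/\cosh2\pi t$.

Let $X^{jk}=F_jX_0F_k$ and $Y^{jk}=F_jY_0F_k$. The corresponding blocks of $X_t$ and $Y_t$ are $s_j^{2\im t}X^{jk}$ and $s_k^{2\im t}Y^{jk}$. Using
\begin{equation}
\int_{\mathbb R}\frac{e^{\im vt}}{\cosh2\pi t}\,dt=\frac1{2\cosh(v/4)},
\end{equation}
and setting $\chi_{jk}=1/\cosh[\frac12\ln(s_j/s_k)]\in(0,1]$, we obtain
\begin{equation}
\begin{split}
\delta\geq\frac\pi4\sum_{j,k}\Big[&\chi_{jk}\|X^{jk}-Y^{jk}\|^2\\
&+(1-\chi_{jk})\big(\|X^{jk}\|^2+\|Y^{jk}\|^2\big)\Big].
\end{split}
\end{equation}
Each bracket is at least $\frac12\|X^{jk}-Y^{jk}\|^2$, so $\delta\geq\frac\pi8\|X_0-Y_0\|^2$. Finally, $(X_0-Y_0)^\dag=(W\xi-TW\eta)W^\dag$ has squared norm $\epsilon$.
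\end{proof}

\subsection{Estimates for step 1}

We have $A\eta-\xi=W^\dag(TW\eta-W\xi)$. Taking the adjoint gives $\|\eta A-\xi\|\leq\sqrt\epsilon$, and so $\|TW\eta-W\eta A\|\leq2\sqrt\epsilon$. Put
\begin{equation}
\omega_{ix}=\|F_iW\eta\ket x\|^2,\qquad\eta_{x'x}=\bra{x'}\eta\ket x .
\end{equation}
Then $\sum_i\omega_{ix}=\sum_{x'}|\eta_{x'x}|^2=\|\eta\ket x\|^2$. By the choice of $b_x$,
\begin{align}
\|\eta(B-A)\|^2&=\sum_{i,x}\omega_{ix}(b_x-a_x)^2\leq\sum_{i,x}\omega_{ix}(s_i-a_x)^2\nonumber\\
&=\|TW\eta-W\eta A\|^2\leq4\epsilon .
\end{align}
The triangle inequality now yields
\begin{gather}
\|\eta B-\xi\|=\|B\eta-\xi\|\leq3\sqrt\epsilon,\label{eq:B1}\\
\|\eta(I+B)\|\leq2+3\sqrt\epsilon\leq8,\label{eq:B2}\\
\sum_{i,x}\omega_{ix}(s_i-b_x)^2=\|TW\eta-W\eta B\|^2\leq16\epsilon,\label{eq:B3}\\
\sum_{x,x'}|\eta_{x'x}|^2(b_{x'}-b_x)^2=\|B\eta-\eta B\|^2\leq36\epsilon.\label{eq:B4}
\end{gather}

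\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
\emph{Exactness.} The ranges of the $W_y$ are orthogonal, so $W'$ is an isometry. The elements $\Pi_i'=W_y^\dag F_iW_y$ with $s_i\in y$ sum to $Q_y$. The state $\gamma'$ has full rank and commutes with every $Q_y$, and $\rho'=\sum_y\tilde c_yQ_y\gamma'$ for some $\tilde c_y\geq0$. Thus $p_i'=\tilde c_yq_i'$ whenever $s_i\in y$. Both $D(\rho'\|\gamma')$ and $D(p'\|q')$ therefore equal $\sum_y\tr[Q_y\gamma']\,\tilde c_y\ln\tilde c_y$.

\emph{The prior.} Let $\eta'=\sqrt{\gamma'}$ and $\eta_y=Q_y\eta Q_y\geq0$. Since $\eta_y^2\leq Q_y\gamma Q_y$, operator monotonicity of the square root gives $\eta_y\leq\eta'Q_y$. Hence
\begin{align}
\|(\eta-\eta')Q_y\|^2&=2\tr[Q_y\gamma]-2\tr[\eta_y\eta']\nonumber\\
&\leq2\tr[Q_y\gamma]-2\tr[\eta_y^2]\nonumber\\
&=2\|(I-Q_y)\eta Q_y\|^2 .
\end{align}
Summing with weights $(1+c_y)^2$ gives
\begin{equation}\label{eq:priorclose}
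\|(\eta-\eta')(I+L)\|^2\leq2Z_1 .
\end{equation}
In particular, $\|\eta-\eta'\|^2$ and $\|(\eta-\eta')L\|^2$ are at most $2Z_1$.

\emph{The state.} Put $\zeta=\eta'L\geq0$. By Eqs.~\eqref{eq:B1} and~\eqref{eq:priorclose},
\begin{equation}\label{eq:stateclose}
\|\xi-\zeta\|\leq3\sqrt\epsilon+\|\eta(B-L)\|+\sqrt{2Z_1}.
\end{equation}
If $L\neq0$, then $\sqrt{\rho'}=\zeta/\|\zeta\|$, and so $\|\xi-\sqrt{\rho'}\|\leq2\|\xi-\zeta\|$. This inequality also holds for $L=0$, when its right side is $2$.

\emph{The instrument.} We have $W_y^\dag WQ_y=J_y$ and $0\leq J_y\leq Q_y$. Therefore
\begin{align}
&Q_y(W-W')^\dag(W-W')Q_y=2(Q_y-J_y)\nonumber\\
&\quad\leq2(Q_y-J_y^2)=2Q_yW^\dag(I-G_y)WQ_y .
\end{align}
Since $\eta'$ commutes with $Q_y$,
\begin{align}
&\|(W-W')\eta'Q_y\|^2\leq2\|(I-G_y)W\eta'Q_y\|^2\nonumber\\
&\quad\leq4\|(I-G_y)W\eta Q_y\|^2+4\|(\eta-\eta')Q_y\|^2 .
\end{align}
Summing with weights $(1+c_y)^2$ shows that $\|(W-W')\eta'\|^2$ and $\|(W-W')\zeta\|^2$ are at most $4Z_2+8Z_1\leq8Z$. The operator norm of $W-W'$ is at most $2$, so
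\begin{align}
\|(W-W')\eta\|&\leq\sqrt{8Z}+2\|\eta-\eta'\|,\\
\|(W-W')\xi\|&\leq\sqrt{8Z}+2\|\xi-\zeta\| .
\end{align}
The squares of the two left sides add up to the last term of Eq.~\eqref{eq:distance}. Equations~\eqref{eq:priorclose} and~\eqref{eq:stateclose} complete the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}}

\begin{proof}
Let $\varphi(s)=\ln(1+s)$ and $U=\{\varphi(b_x)\}$, a set of at most $N$ points. Take either random partition of Lemma~\ref{lem:grid}, and group the values $s_i$ by the interval containing $\varphi(s_i)$. It suffices to bound the expected cost.

If $b_x\in y$, then $0\leq\varphi(b_x)-\varphi(c_y)\leq w$, so $0\leq b_x-c_y\leq w(1+b_x)$. By Eq.~\eqref{eq:B2},
\begin{equation}
\|\eta(B-L)\|^2\leq64w^2 .
\end{equation}
Write $b\nsim s$ when two values lie in different classes. Since $c_y\leq b_x$ for $b_x\in y$,
\begin{align}
Z_1&\leq\sum_{x,x'}|\eta_{x'x}|^2(1+b_x)^2\,\mathbf 1[b_x\nsim b_{x'}],\\
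Z_2&\leq\sum_{i,x}\omega_{ix}(1+b_x)^2\,\mathbf 1[b_x\nsim s_i].
\end{align}
For $b,s\geq0$ and $v=|\varphi(s)-\varphi(b)|$,
\begin{equation}\label{eq:loglip}
\min\{1,v\}\leq2(1-e^{-v})\leq\frac{2|s-b|}{1+b}.
\end{equation}

For partition (a), Eq.~\eqref{eq:loglip} and $w\leq1$ give
\begin{equation}
(1+b_x)^2\Pr[b_x\nsim s]\leq\frac2w(1+b_x)|s-b_x| .
\end{equation}
By the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:B2}--\eqref{eq:B4},
\begin{equation}
\E[Z_1+Z_2]\leq\frac2w\cdot8\,(6+4)\sqrt\epsilon=\frac{160\sqrt\epsilon}w .
\end{equation}

For partition (b), Eq.~\eqref{eq:loglip} and $2N/w^2\geq1$ give
\begin{equation}
(1+b_x)^2\Pr[b_x\nsim s]\leq\frac{8N}{w^2}(s-b_x)^2 .
\end{equation}
By Eqs.~\eqref{eq:B3} and~\eqref{eq:B4}, $\E[Z_1+Z_2]\leq416N\epsilon/w^2$.
\end{proof}

\end{document}
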